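# Low-order outcomes and optimal clusterings: sharp limits for cluster randomization on lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Eichhorn, Khan, Ugander and Yu bound the variance of their pseudoinverse estimator of the total treatment effect when outcomes have interaction order $\beta$ and the clusters of a fixed partition are treated independently with probability $p$. We study how far this bound can be improved by choosing the best partition and the best estimator. We consider $k$-dimensional lattices with $n$ units, neighborhoods of size $d$, bounded outcomes, $p\le 1/3$, and sufficiently large $n$.

First, when $k\le3$ or $\beta\le3$, the minimax mean squared error has order $d/(np^{\nu})$ for an explicit exponent $\nu$. In the plane, $\nu=1,\,5/3,\,2$ for $\beta=1,\,2,\,{\ge}3$. In three dimensions, $\nu=1,\,7/4,\,13/6,\,7/3$ for $\beta=1,\,2,\,3,\,{\ge}4$. The lower bounds hold for every partition and every estimator. They are attained by the pseudoinverse estimator, in general with clusters of very different sizes and shapes.

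Second, for fixed $p$, any fixed $\beta$, and interference radius at least $k$, the best partition gives the pseudoinverse estimator worst-case variance $\mu_\beta^k d/n$, up to a polynomial in $k$. Here $\mu_1=4$, $\mu_2=9/2$, $\mu_3=2+2\sqrt2$, and $\mu_\beta\sim\beta/\log\beta$. As $\beta\to\infty$, no estimator improves this base by more than a factor $1+o(1)$.

## 1 Introduction

An experimenter facing network interference can restrict the outcome model, randomize in clusters, or do both. Eichhorn et al. [1] analyze the combination. For outcomes bounded by $B$, their order-$\beta$ pseudoinverse estimator satisfies

$$\operatorname{var}\big(\widehat{\mathrm{TTE}}_\beta\big)\le \frac{2B^2CNd}{n}\min\big(p^{-C},\,C^\beta p^{-\beta}\big) \tag{1}$$

under a Bernoulli graph cluster randomized (GCR) design. Here $N$ bounds the cluster sizes, $d$ bounds the neighborhood sizes, and $C$ bounds the number of clusters that meet one neighborhood. They propose choosing a clustering by minimizing a finer form of this bound.

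Two factors in (1) can be large. The power of $1/p$ matters when only a small share of the population may be treated. The factor $C^\beta$ matters when neighborhoods in the network grow quickly. How much of each factor can the best clustering remove? What does that clustering look like? Could a biased or nonlinear estimator do better?

We study these questions on lattices, which model interference in time, in space, and in both. The units are the points of $\mathbb Z_M^k$, and unit $i$ has neighborhood $\mathcal N_i=i+\{-r,\dots,r\}^k$. Thus $n=M^k$ and $d=(2r+1)^k$. The case $k=1$ is the cycle power used in the simulations of [1].

### 1.1 Summary of Results

Let $V^*$ be the worst-case variance of the pseudoinverse estimator, minimized over all clusterings. Let $\mathrm{Risk}^*\le V^*$ be the worst-case mean squared error, minimized over all clusterings and all estimators. Both worst cases range over order-$\beta$ outcomes bounded by $B$. We assume $p\le1/3$ throughout.

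**Small treatment probabilities.** If cluster sizes stay bounded on a large lattice, the Lebesgue covering theorem forces $C\ge k+1$. The exponent of $1/p$ in (1) is then at least $\bar\beta=\min(\beta,k+1)$. The optimal exponent is smaller as soon as $\beta\ge2$.

**Theorem 1.** *Fix $k$ and $\beta$ with $\min(k,\beta)\le3$. There is a constant $C_0$ such that, for all $r\ge1$, $p\le1/3$ and $n\ge C_0\,d\,p^{-12}$,*

$$\mathrm{Risk}^*\asymp V^*\asymp\frac{B^2d}{n\,p^{\nu}},\qquad
\nu=\begin{cases}1&\bar\beta=1,\\[2pt] 2-\frac1{k+1}&\bar\beta=2,\\[2pt] 2+\frac{(k-2)^2}{k(k-1)}&\bar\beta=3,\\[2pt] \frac73&\bar\beta=4\ \ (\text{so }k=3).\end{cases}$$

*All constants depend only on $k$ and $\beta$.*

This settles every interaction order in up to three dimensions:

| $\nu$ | $\beta=1$ | $\beta=2$ | $\beta=3$ | $\beta\ge4$ |
|---|---|---|---|---|
| $k=1$ | $1$ | $3/2$ | $3/2$ | $3/2$ |
| $k=2$ | $1$ | $5/3$ | $2$ | $2$ |
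| $k=3$ | $1$ | $7/4$ | $13/6$ | $7/3$ |

For $\beta=2$, our clustering separates large clusters by walls of very small ones. For $k\ge3$ and $\beta\ge3$, each large cluster is also hollowed into a thin foam, whose bubbles are clusters of their own.

**Growing dimension.** Set $L=1$ if $\beta=1$, and otherwise let $L>0$ solve $(1+1/L)^{\beta-1}=(\beta+1)/2$. Put $\mu_\beta=(L+1)^2/L$.

**Theorem 2.** *Fix $\beta\ge1$ and $p\le1/3$, and let $r\ge k$. The implied constants below depend only on $\beta$ and $p$.*

*(a) If $M\ge6r(\beta+k)$, then*
$$\frac{B^2d}{n}\,\mu_\beta^k\ \lesssim\ V^*\ \lesssim\ (k\log 2k)^\beta\,\frac{B^2d}{n}\,\mu_\beta^k .$$

*(b) For each $\varepsilon\in(0,1)$ there is $\beta_0(\varepsilon)$ such that, if $\beta\ge\beta_0(\varepsilon)$ and $n$ is large enough in terms of the other parameters, then*
$$\mathrm{Risk}^*\gtrsim \frac{B^2d}{n}\big((1-\varepsilon)\mu_\beta\big)^k.$$

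The restricted-growth coefficient $\kappa$ of a graph is the largest ratio between the sizes of concentric balls of consecutive positive radii. These lattices have $\kappa\asymp2^k$. The 3-net clustering considered in [1] gives a bound whose exponent in $\kappa$ is linear in $\beta$. By Theorem 2(a), the best exponent for the pseudoinverse estimator on lattices is exactly $\log_2\mu_\beta$, which is logarithmic in $\beta$.

**Scope.** As in [1], the clustering is fixed and all clusters share one treatment probability. The lower bounds do not apply when the risk is also averaged over a random clustering.

### 1.2 Related Work

**Low-order outcomes and minimax theory.** The closest work is [1], which gives upper bounds for a given clustering. Cortez-Rodriguez et al. [2] introduced the estimator for unit-level Bernoulli designs and proved a worst-case lower bound of order $1/(np^\beta)$ for those designs. Karwa and Airoldi [3] obtain the rate $1/n$ for Bernoulli designs when degrees are bounded and $p$ stays away from $0$ and $1$. Kandiros et al. [4, 5] study unrestricted designs under arbitrary neighborhood interference. None of these works determines the best risk over clusterings in a low-order model.

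**Design of clustered experiments.** GCR designs are due to Ugander et al. [6]. Leung [7] and Jia et al. [8] analyze square clusters in spatial experiments. Ugander and Yin [9] randomize the clustering and obtain variance of order $1/(np)$ at fixed degree. For $\beta\ge2$, Theorem 1 shows that no fixed clustering matches this with any estimator, even on a cycle.

**Partitions of the cube.** Karasev [10] and Matdinov [11] show that a coloring of a grid of side $R$ in which at most $j+1$ colors meet anywhere has a color class of size $\Omega(R^{k-j})$. We adapt the filling argument of [10], which follows Gromov [12], to unrestricted colorings in which every meeting of colors has a cost. Vander Woude et al. [13] use the Brunn–Minkowski inequality to count the parts that meet a ball. We use their idea for Theorem 2(b). Part (a) needs a weighted inequality, which we prove.

## 2 Set-up and Notation

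### 2.1 Outcomes and Designs

Each outcome $Y_i(\mathbf z)$ is a multilinear polynomial of degree at most $\beta$ in $(z_j)_{j\in\mathcal N_i}$, with $|Y_i|\le B$ on $\{0,1\}^n$. The estimand is $\mathrm{TTE}=\frac1n\sum_i(Y_i(\mathbf 1)-Y_i(\mathbf 0))$.

A clustering $\mathcal C$ is any partition of the units. Each cluster $a$ receives an independent treatment $w_a\sim\mathrm{Bern}(p)$, shared by its members. An estimator is any measurable function of the treatments and the observed outcomes. We write $\mathcal C(\mathcal N_i)$ for the set of clusters that meet $\mathcal N_i$, and we put
$$o_{ij}=|\mathcal C(\mathcal N_i)\cap\mathcal C(\mathcal N_j)|,\qquad P=1/p.$$

### 2.2 The Pseudoinverse Estimator

For sets $U$ of clusters, the functions $\phi_U(\mathbf w)=\prod_{a\in U}\frac{w_a-p}{\sqrt{p(1-p)}}$ are orthonormal. For a set $O$ of clusters, define
$$K_O=\sum_{U\subseteq O,\ |U|\le\beta}\big(\phi_U(\mathbf 1)-\phi_U(\mathbf 0)\big)\phi_U .$$
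By [1, Lemma 2 and Corollary 1], the pseudoinverse estimator equals $\frac1n\sum_iY_iK_{\mathcal C(\mathcal N_i)}$ and is unbiased. Let $V(\mathcal C)$ be its worst-case variance, and let $\mathrm{Risk}(\mathcal C)$ be the minimax mean squared error under $\mathcal C$.

Put $g(o)=\sum_{s=1}^\beta\binom os P^s$. For nonempty $U$ we have $\max|\phi_U|=\phi_U(\mathbf 1)=(P-1)^{|U|/2}$ and $|\phi_U(\mathbf 0)|\le\phi_U(\mathbf 1)/2$. Hence, with constants depending only on $\beta$,
$$\gamma_O^2:=\mathbb E K_O^2=K_O(\mathbf 1)-K_O(\mathbf 0)\asymp g(|O|),\qquad \max|K_O|\le2\gamma_O^2. \tag{2}$$

## 3 Variance and Minimax Risk

The two lemmas in this section hold on every network, with constants that depend only on $\beta$. Let $n_U$ be the number of units $i$ with $U\subseteq\mathcal C(\mathcal N_i)$. Define the *energy* of a clustering by
$$\mathcal E(\mathcal C)=\frac1n\sum_{1\le|U|\le\beta}P^{|U|}n_U^2=\frac1n\sum_{i,j}g(o_{ij}).$$

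**Lemma 1.** $V(\mathcal C)\asymp B^2\mathcal E(\mathcal C)/n$.

*Proof.* For the lower bound, take $Y_i\equiv B$ and use orthonormality.

For the upper bound, fix $i,j$ and let $O=\mathcal C(\mathcal N_i)\cap\mathcal C(\mathcal N_j)$. The $i$th and $j$th summands of the estimator are independent given $\mathbf w_O$. Their covariance is therefore the covariance of their conditional means, and it vanishes if $O$ is empty. It suffices to bound the $L^2$ norm of each conditional mean by a constant times $B\sqrt{g(|O|)}$ when $O\neq\emptyset$.

Given $\mathbf w_O$, let $y(t)$ be the mean of $Y_i$ when the other clusters are treated independently with probability $t$. This polynomial has degree at most $\beta$ and is bounded by $B$ on $[0,1]$. By equivalence of norms on such polynomials, its degree-$s$ Taylor polynomial $y_s$ at $p$ satisfies $|y_s|\lesssim B$ on $[0,1]$, uniformly in $p$ and $\mathbf w_O$. Expanding $Y_i$ in the functions $\phi_T$ with $T\cap O=\emptyset$ gives
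$$\mathbb E\big[Y_iK_{\mathcal C(\mathcal N_i)}\mid\mathbf w_O\big]=\sum_{s=0}^\beta\ \sum_{U\subseteq O,\,|U|=s}\big(y_{\beta-s}(1)\phi_U(\mathbf 1)-y_{\beta-s}(0)\phi_U(\mathbf 0)\big)\phi_U .$$
For each $s$, the factors $y_{\beta-s}(1)$ and $y_{\beta-s}(0)$ are bounded and do not depend on $U$. So the $L^2$ norm is $\lesssim B\sum_s\big(\binom{|O|}sP^s\big)^{1/2}\lesssim B\sqrt{g(|O|)}$. $\square$

**Lemma 2.** *Let $I_1,I_2,\dots$ be disjoint groups of units. Suppose that $\emptyset\ne O_j\subseteq\mathcal C(\mathcal N_i)$ for all $i\in I_j$. Put*
$$S=\sum_j|I_j|^2g(|O_j|),\qquad H=\max_j|I_j|\,g(|O_j|).$$
*Then*
$$\mathrm{Risk}(\mathcal C)\gtrsim \frac{B^2S^2}{n^2(S+H^2)}.$$

*Proof.* By (2), we may replace $g(|O_j|)$ by $\gamma_{O_j}^2$ in $S$ and $H$. For $i\in I_j$, set $Y_i=\alpha_j+\theta|I_j|K_{O_j}$, where each $w_a$ is read from one neighbor of $i$ in cluster $a$. Set all other outcomes to zero.

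The density $t^{-1}\cos^2(\pi x/2t)$ on $[-t,t]$ has Fisher information $\pi^2/t^2$. Draw the $\alpha_j$ independently from it with $t=B/2$, and draw $\theta$ independently from it with $t=B/(4H)$. By (2), the outcomes lie in the model and $\mathrm{TTE}=\theta S/n$.

The data consist of $\mathbf w$ and the values $\alpha_j+\theta|I_j|K_{O_j}(\mathbf w)$. Their Fisher information about $\theta$ is $4\pi^2S/B^2$. The van Trees inequality [14] bounds the Bayes mean squared error for $\theta$ below by the reciprocal of the sum of the data information and the prior information. Thus
$$\mathrm{Risk}(\mathcal C)\ge \frac{S^2}{n^2}\cdot\frac{B^2}{4\pi^2S+16\pi^2H^2}.\qquad\square$$

## 4 Small Treatment Probabilities

In this section, constants depend only on $k$ and $\beta$, and $\min(k,\beta)\le3$.

### 4.1 Reduction to a Coloring Problem

A *cell* of a grid is a set of vertices $x+\{0,1\}^k$. Given a vertex coloring, let $m_U$ count the cells that contain every color in $U$. Put
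$$\sigma_s=\sum_{|U|=s}m_U^2,\qquad W=\sum_{s=1}^\beta P^s\sigma_s .$$

We use up to three scales. Each is the least power of two that is at least $8k$ times the entry below, so that $\rho\mid\ell\mid R$.

| $\bar\beta$ | $\rho$ | $\ell$ | $R$ |
|---|---|---|---|
| 1 | | | $1$ |
| 2 | | | $P^{1/(k+1)}$ |
| 3 | $P^{(k-2)/(k(k-1))}$ | $P^{1/k}$ | $P^{(2k-3)/(k(k-1))}$ |
| 4 | $P^{1/3}$ | $P^{1/2}$ | $P^{2/3}$ |

In every case $R^k\lesssim P^2$. For $\bar\beta\ge3$, substitution gives $\rho^2\lesssim P$ and
$$P^\nu\asymp\frac{PR^k}{\rho^2}\asymp P^2\rho^{k-2}\asymp\frac{P^2\ell^{k-1}}{R}, \tag{3}$$
$$P^\nu\asymp\frac{P^3}{R\ell}\quad(\bar\beta=3),\qquad\qquad P^\nu\asymp\frac{P^3}{R}\asymp\frac{P^4}{R\ell^2}\quad(\bar\beta=4). \tag{4}$$

**Lemma 3.** *If $m\ge2R$ is a multiple of $R$, some coloring of $\mathbb Z_m^k$ has $W\lesssim m^kP^\nu$.*

**Lemma 4.** *Every coloring of $\{0,\dots,R\}^k$ has $W\gtrsim R^kP^\nu$.*

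*Proof of Theorem 1.* For the upper bound, cut each axis into $m=R\lfloor M/(2rR)\rfloor$ arcs with lengths in $[2r,4r]$. The resulting blocks are indexed by $\mathbb Z_m^k$. Color them by Lemma 3, and take the color classes as clusters. Every neighborhood lies within the blocks of one cell, and those blocks hold $O(d)$ units. Hence $n_U\lesssim d\,m_U$, and
$$\mathcal E\lesssim d^2m^kP^\nu/n\lesssim dP^\nu.$$
Lemma 1 gives the claim.

For the lower bound, we may take $\beta=\bar\beta\le4$, since the risk is nondecreasing in $\beta$. Fix any clustering. Color $x\in\{0,\dots,\lfloor M/r\rfloor-1\}^k$ by the cluster of unit $rx$. Attach to the cell at $x$ the units $rx+\{0,\dots,r-1\}^k$. Their neighborhoods meet every cluster that occurs as a color in the cell, and different cells have disjoint sets of units.

Pack $\Omega(n/(rR)^k)$ disjoint translates of $\{0,\dots,R\}^k$ into this grid. Let each cell choose a uniformly random nonempty set $U$ of at most $\beta$ of its colors. There are $O(1)$ choices. Within each box, form one group from the units of all cells that chose $U$. By Jensen's inequality, its expected squared size is $\gtrsim(r^km_U)^2$.

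By Lemma 4, some outcome of these choices has $S\gtrsim ndP^\nu$ in Lemma 2. Also $H\lesssim dR^kP^4\lesssim dP^6$. The assumption on $n$ gives $H^2\lesssim S$, so $\mathrm{Risk}(\mathcal C)\gtrsim B^2dP^\nu/n$. $\square$

### 4.2 Constructing the Clusterings

*Proof of Lemma 3.* If $\bar\beta=1$, give each vertex its own color.

Otherwise, call a vertex a *wall vertex* if some coordinate is divisible by $R$. The remaining vertices form cubical *rooms*, and no cell meets two rooms. If $\bar\beta=2$, give each room one color and each wall vertex its own color. Only sets with $|U|\le2$ contribute, since $\beta=2$ or $k=1$. Therefore
$$W/m^k\lesssim PR^k+P^2/R\asymp P^\nu.$$

Now let $\bar\beta\ge3$. We color the rooms and the walls separately.

*Rooms.* The vertices whose coordinates are all at distance at least $2$ from $\rho\mathbb Z$ form cubes, which we call *bubbles*. Give each bubble its own color. The rest of a room is its *foam*, which has $O(R^k/\rho)$ vertices. Give each foam its own color.

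A cell that meets a bubble contains only that bubble and possibly the surrounding foam. The sets $\{\text{foam}\}$, $\{\text{bubble}\}$ and $\{\text{bubble},\text{foam}\}$ thus contribute
$$O\big(PR^k/\rho^2+P\rho^k+P^2\rho^{k-2}\big)$$
to $W/m^k$. This is $O(P^\nu)$ by (3) and $\rho^2\lesssim P$.

*Walls.* The *type* of a wall vertex is the largest $j$ such that at least $j$ of its coordinates are within distance $j-1$ of $\ell\mathbb Z$. Then $j\ge1$. By maximality, exactly $j$ coordinates are that close, and the others are at distance at least $j+1$.

Rounding those $j$ coordinates to $\ell\mathbb Z$ places the vertex in a $(k-j)$-dimensional face of the grid of mesh $\ell$. This face lies in a wall. There are $O(m^k/(R\ell^{k-1}))$ such faces, and each receives $O(\ell^{k-j})$ vertices. Because of the gap between $j-1$ and $j+1$, two vertices of the same type in one cell receive the same face.

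If $\beta>k$, so that $k\in\{2,3\}$, color each wall vertex by its face. A cell that meets a wall contains no bubble, at most one foam, and at most one color of each type. So if $m_U>0$ and the largest type in $U$ is $j$, then $|U|\le j+1$ and $m_U\lesssim\ell^{k-j}$. Each face color belongs to $O(1)$ sets with $m_U>0$. The contribution to $W/m^k$ is therefore
$$\lesssim\sum_{j=1}^k\frac{P^{j+1}\ell^{k+1-2j}}{R}\lesssim P^\nu,$$
by (3) and (4).

If $\beta=3\le k$, color only the type-1 vertices by their faces. Give each of the other $O(m^k/(R\ell))$ wall vertices its own color. The contribution is then $O\big(P^2\ell^{k-1}/R+P^3/(R\ell)\big)=O(P^\nu)$. $\square$

### 4.3 The Lower Bound

We use cochains modulo 2 on the cubical complex of $\{0,\dots,R\}^k$. A $j$-cochain is an $\mathbb F_2$-valued function on the $j$-dimensional unit faces, and $|\cdot|$ denotes the size of its support. Its coboundary $\delta$ assigns to each $(j+1)$-face the sum of the values on its facets. A cocycle is a cochain with zero coboundary.

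The next lemma collects two standard tools, proved in Appendix A. Part (b) is a discrete form of the Federer–Fleming inequality [15].

**Lemma 5.** *(a) If a vertex labeling changes across fewer than $(R+1)^{k-1}$ edges, then one label covers more than half of the vertices.*

*(b) For $1\le j<k$, every $j$-cocycle $\omega$ equals $\delta Z$ for some $Z$ with $|Z|\lesssim|\omega|^{1+1/(k-j)}$.*

*Proof of Lemma 4.* For $\bar\beta=1$, use $\sigma_1\ge R^k$. For $\bar\beta=2$, Lemma 5(a) gives $\sigma_1\gtrsim R^{2k}$ or $\sigma_2\gtrsim R^{k-1}$, and either suffices.

Let $\bar\beta\ge3$. Suppose that $W\le\varepsilon R^kP^\nu$, so that
$$\sigma_s\le\varepsilon R^kP^{\nu-s}\qquad(s\le\bar\beta). \tag{5}$$
We derive a contradiction for a small constant $\varepsilon$. The implied constants below do not depend on $\varepsilon$.

Triangulate each unit face in the standard way: its simplices are the monotone edge paths from its least to its greatest corner. For $|U|=j+1$, let $F_U$ be the $j$-cochain that counts, modulo 2, the simplices of a face whose vertices have exactly the colors $U$. In particular, $F_a$ is the indicator of color $a$.

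As in Sperner's lemma, a $(j+1)$-simplex has an odd number of facets colored $U$ exactly when its colors are $U\cup\{b\}$ for some $b\notin U$. When we sum over the simplices of a face, interior facets cancel. Hence
$$\delta F_U=\sum_{b\notin U}F_{U\cup\{b\}},\qquad |F_U|\lesssim m_U. \tag{6}$$

**Step 1: the interfaces between colors can be closed up at small cost.** For each pair of colors, let $Z_{ab}$ be a smallest 1-cochain with $\delta Z_{ab}=\delta F_{ab}$. In particular $|Z_{ab}|\le|F_{ab}|$. We claim that
$$\sum_{\{a,b\}}|Z_{ab}|\lesssim\varepsilon R^{k-1}. \tag{7}$$

If $k=2$, then (5) gives $\sigma_3\lesssim\varepsilon$. So $\sigma_3=0$, and every $Z_{ab}$ is zero.

For $k\ge3$ we use the inequality
$$\min\big(u,\ v^{(k-1)/(k-2)}\big)\le u^2/\ell^{k-1}+\ell v\qquad(u,v\ge0). \tag{8}$$
If $v\le\ell^{k-2}$, the second entry of the minimum is at most $\ell v$. Otherwise $u\le u^2/\ell^{k-1}+\ell^{k-1}\le u^2/\ell^{k-1}+\ell v$.

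Suppose $\bar\beta=3$. Lemma 5(b) and (8) give $|Z_{ab}|\lesssim m_{ab}^2/\ell^{k-1}+\ell|\delta F_{ab}|$. By (6) and $m_U\le m_U^2$, the sum over pairs is $\lesssim\sigma_2/\ell^{k-1}+\ell\sigma_3$. Now (3)–(5) give (7).

Suppose $\bar\beta=4$, so that $k=3$. Call a triple $U$ *closed* if $\delta F_U=0$, and *open* otherwise. For closed $U$, Lemma 5(b) gives $F_U=\delta G_U$ with $|G_U|\lesssim m_U^2$. Let $G_{ab}$ be the sum of $G_U$ over the closed triples that contain $a$ and $b$. Then
$$\omega_{ab}:=\delta(F_{ab}+G_{ab})=\sum_{\text{open }U\supset\{a,b\}}F_U .$$
Applying Lemma 5(b) to $\omega_{ab}$, and then (8), gives
$$|Z_{ab}|\lesssim|G_{ab}|+\min\big(m_{ab},|\omega_{ab}|^2\big)\le|G_{ab}|+m_{ab}^2/\ell^2+\ell|\omega_{ab}|.$$
By (6), each open triple lies in a quadruple $U'$ with $m_{U'}\ge1$. So there are at most $4\sigma_4$ open triples, and Cauchy–Schwarz gives $\sum|\omega_{ab}|\lesssim\sqrt{\sigma_3\sigma_4}$. By (3)–(5),
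$$\sum|Z_{ab}|\lesssim\sigma_3+\sigma_2/\ell^2+\ell\sqrt{\sigma_3\sigma_4}\lesssim\varepsilon R^2 .$$
This proves (7).

**Step 2: one color, together with the regions it encloses, covers half of the box.** Each $F_{ab}+Z_{ab}$ is a 1-cocycle. By Lemma 5(b), it equals $\delta A_{ab}$ for a 0-cochain with $|A_{ab}|\lesssim m_{ab}^{k/(k-1)}$.

Label each vertex $x$ by the vector $(v_a(x))_a$, where $v_a=F_a+\sum_{b\ne a}A_{ab}$. By (6), $\delta v_a=\sum_{b\ne a}Z_{ab}$. By (7) and Lemma 5(a), one label covers more than half of the vertices.

Each $A_{ab}$ occurs twice in $\sum_av_a$, so $\sum_av_a=1$ at every vertex. The majority label therefore has $v_a=1$ for some color $a$. For this color,
$$R^k\lesssim m_a+\sum_{b\ne a}m_{ab}^{k/(k-1)} .$$

Splitting at $u=\rho^{k-1}$ shows that $u^{k/(k-1)}\le\rho u+u^2/\rho^{k-2}$. Also $\sum_bm_{ab}\le2^km_a$, because a cell has at most $2^k$ colors. By (3) and (5),
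$$R^k\lesssim\rho\sqrt{\sigma_1}+\sigma_2/\rho^{k-2}\lesssim(\sqrt\varepsilon+\varepsilon)R^k .$$
This is false for small $\varepsilon$. $\square$

## 5 Growing Dimension

In this section, constants depend only on $\beta$ and $p$, so $g(o)\asymp o^\beta$. Write $\mu=\mu_\beta$. The definition of $L$ gives
$$\frac{2(L+1)^{s+1}}{(s+1)L^s}=\mu\qquad\text{for }s\in\{1,\beta\}. \tag{9}$$
We have $1\le L\le\beta$, because $(1+1/\beta)^{\beta-1}\le(\beta+1)/2\le2^{\beta-1}$. Since $r\ge k$, we also have $(2r)^k\ge d/2$. By Lemma 1, Theorem 2(a) amounts to estimating the minimum of $\sum_{i,j}o_{ij}^\beta$.

### 5.1 The Upper Bound

We use a random-priority partition, as in the 1-hop-max clustering of [9], and then fix one good realization.

Let $h=\lfloor r/k\rfloor$ and $v=\lceil(2r+h)L\rceil$. For a unit $j\in\{0,\dots,M-1\}^k$, round each coordinate down to a multiple of $h$ to get $\bar j$. Put $Q_j=\bar j+\{0,\dots,v-1\}^k$. Run an independent rate-one Poisson process at each site of the torus. Assign $j$ to the earliest arrival at a site of $Q_j$. The units assigned to one arrival form a cluster.

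As $j$ ranges over $\mathcal N_i$, the box $Q_j$ takes at most $(2r/h+3)^k\le(4k+3)^k$ values. All of these boxes lie in
$$Q_i^+=i+\{-r-h+1,\dots,r+v-1\}^k,$$
whose side is $D=v+2r+h-1\le M/2$. Let $\tau_i$ be the latest arrival time assigned to a unit of $\mathcal N_i$. Then $v^k\tau_i$ is a maximum of at most $(4k+3)^k$ standard exponential variables. A union bound gives $\mathbb E(v^k\tau_i)^s\lesssim(k\log2k)^s$ for $s\le\beta$.

An arrival counted by $o_{ij}$ lies in $Q_i^+\cap Q_j^+$ and occurs by time $\tau_i$. The Mecke formula [16, Theorem 4.4] computes the expectation of a sum over $s$ distinct arrivals by integrating over $s$ arrivals added to the process. Adding arrivals cannot increase $\tau_i$, so
$$\mathbb E\big[o_{ij}(o_{ij}-1)\cdots(o_{ij}-s+1)\big]\le|Q_i^+\cap Q_j^+|^s\,\mathbb E\tau_i^s .$$
With $x_{ij}=|Q_i^+\cap Q_j^+|/v^k$, it follows that $\mathbb Eo_{ij}^\beta\lesssim(k\log2k)^\beta(x_{ij}+x_{ij}^\beta)$.

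We have $(D+1)/v\le1+1/L$ and $D+1\le(2r+h+1)(L+1)$. For $s\in\{1,\beta\}$, (9) then gives
$$\sum_jx_{ij}^s=\Big(\sum_{|u|<D}\frac{(D-|u|)^s}{v^s}\Big)^k\le\Big(\frac{2(D+1)^{s+1}}{(s+1)v^s}\Big)^k\le\big((2r+h+1)\mu\big)^k\le2d\mu^k .$$
Some realization therefore has $\mathcal E\lesssim(k\log2k)^\beta d\mu^k$. This proves the upper bound in Theorem 2(a). $\square$

### 5.2 The Matching Lower Bound

Replace each unit $x$ by the cube $x+[0,1)^k$, and rescale by $1/(2r)$. The clusters now partition the torus $(\mathbb R/\Lambda\mathbb Z)^k$, where $\Lambda=M/(2r)\ge3(\beta+k)$. The units whose neighborhoods meet a cluster $T$ fill exactly the set $T^+=T+[-\frac12,\frac12]^k$.

Let $o(x,y)$ count the clusters $T$ with $x,y\in T^+$, and put $J=\iint o^\beta$. Then $\sum_{i,j}o_{ij}^\beta=(2r)^{2k}J$.

Put $\chi=\Lambda/(\Lambda+1)$. For $\beta\ge2$, let $|u|$ denote distance to $0$ on the circle, and define
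$$\psi(u)=(L+1-|u|)_+^{\beta-1},\qquad \Psi(T)=\iint_{T^+\times T^+}\prod_{t=1}^k\psi(x_t-y_t)\,dx\,dy .$$
By (9), $I:=\int\psi^{\beta/(\beta-1)}=\mu L^\beta$.

**Lemma 6.** *Let $T$ be a finite union of half-open boxes in the torus. If $\beta=1$, then $|T^+|^2\ge(\chi^2\mu)^k|T|$. If $\beta\ge2$, there is $\lambda\in[0,1]$, depending only on $\beta$, such that*
$$|T^+|^{2\lambda}\,\Psi(T)^{1-\lambda}\ge\Big[(\chi^2\mu)^\lambda(\chi I/L)^{1-\lambda}\Big]^k|T| .$$

The proof is in Appendix A. Suppose $\beta\ge2$, and sum this inequality over the clusters, whose volumes total $\Lambda^k$. By Hölder's inequality, at least one of the following holds:
$$\sum_T|T^+|^2\ge(\Lambda\chi^2\mu)^k,\qquad\qquad\sum_T\Psi(T)\ge(\Lambda\chi I/L)^k .$$
For $\beta=1$, the first holds directly.

The first sum equals $\iint o$, which is at most $J$ because $o$ is integer-valued. The second sum equals $\iint o\prod_t\psi$, which is at most $J^{1/\beta}(\Lambda I)^{k(1-1/\beta)}$ by Hölder's inequality. In the second case, therefore, $J\ge(\Lambda\chi^\beta I/L^\beta)^k=(\Lambda\chi^\beta\mu)^k$.

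Since $\chi^k\ge1/e$, both cases give $J\gtrsim(\Lambda\mu)^k$. Hence $\sum_{i,j}o_{ij}^\beta\gtrsim nd\mu^k$, which completes the proof of Theorem 2(a). $\square$

### 5.3 Arbitrary Estimators

*Proof of Theorem 2(b).* Put $A=(1-\varepsilon)\mu$ and $\theta=1/\log\beta$. Since $\mu\sim\beta/\log\beta$, we have $(1+(1-\theta)/A)^\beta=\beta^{1/(1-\varepsilon)+o(1)}$. So for large $\beta$,
$$\theta\big(1+(1-\theta)/A\big)^\beta\ge A. \tag{10}$$

Call a cluster *large* if it has at least $N_0=\lceil(2rA)^k\rceil$ units. If the large clusters hold at least half of the units, split them into groups with sizes in $[N_0,2N_0)$. The members of a group share their own cluster, so Lemma 2 applies with $S\gtrsim n(2rA)^k$.

Otherwise, let $h=\lceil2r\theta\rceil$. Every unit of $x+\{0,\dots,h-1\}^k$ has the cube $x+\{h-1-r,\dots,r\}^k$ in its neighborhood. Let $o(x)$ count the clusters that meet the latter cube.

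Take $M>(2r+1)N_0$, so that the dilation of a small cluster by this cube does not wrap around the torus. By the Brunn–Minkowski inequality, a small cluster $T$ is counted by $o(x)$ for at least
$$\big(|T|^{1/k}+2r+1-h\big)^k\ge|T|\big(1+(1-\theta)/A\big)^k$$
values of $x$. Hence the average of $o(x)$ is at least $\frac12(1+(1-\theta)/A)^k$.

Take as groups a uniformly translated packing of $\lfloor M/h\rfloor^k$ cubes of side $h$. For large $M$ there are at least $n/(2h^k)$ of them. By Jensen's inequality and (10), some translate has
$$S\gtrsim nh^k\big(1+(1-\theta)/A\big)^{\beta k}\ge n(2rA)^k .$$

In both cases $H$ is bounded independently of $n$ and $\mathcal C$. For large $n$, Lemma 2 gives $\mathrm{Risk}(\mathcal C)\gtrsim B^2dA^k/n$. $\square$

## 6 Practical Considerations

We return to the setting and constants of Theorem 1.

### 6.1 Cubical Clusters

Consider a grid of equal cubes of side $2ru$, with $u\ge1$ and at least three cubes per axis. For $k\ge2$ and $\beta\ge3$, counting single cubes, adjacent pairs, and triples around a face of codimension two gives
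$$\mathcal E\gtrsim d\,\big(Pu^k+P^2u^{k-2}+P^3u^{k-4}\big).$$
For $\beta=2$, the first two terms remain.

With the pseudoinverse estimator, such grids therefore have exponent at least $2$ when $k=\beta=2$, against the optimal $5/3$. They have exponent at least $5/2$ when $k=3$ and $\beta\ge3$, against $13/6$ or $7/3$. Tuning the side length does not close these gaps.

### 6.2 Cluster Selection

The selection criterion of [1] is $\frac{B^2}{n^2}\sum_{i,j}\gamma_i\gamma_j\mathbb I(o_{ij}>0)$, where $\gamma_i=\gamma_{\mathcal C(\mathcal N_i)}$.

**Remark 1.** *For $k\ge2$ and $\beta=2$, this criterion is $\gtrsim B^2dP^2/n$ for every clustering. Its minimum thus exceeds $V^*$ by a factor $\gtrsim P^{1/(k+1)}$.*

*Proof.* Let $c_i=|\mathcal C(\mathcal N_i)|$. Then $o_{ij}\le\sqrt{c_ic_j}$ and $\gamma_i^2\gtrsim c_iP$. If $c_i\ge2$, then also $\gamma_i^2\gtrsim c_iP^2$. Divide each term of the sum equally among its $o_{ij}$ shared clusters. The sum is then $\gtrsim\sum_a(Pn_a^2+P^2\tilde n_a^2)$, where $\tilde n_a$ counts the units whose neighborhoods meet both $a$ and another cluster.

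Use the boxes from the proof of Theorem 1, now with $R^k\asymp P$. If one color covers more than half of a box, then $P\sigma_1\gtrsim P^2R^k$ in that box. Otherwise, each $F_a$ is a smallest 0-cochain with coboundary $\delta F_a$, and Lemma 5(b) gives $|F_a|\lesssim|\delta F_a|^2$. Then $\sum_a|\delta F_a|^2\gtrsim R^k$. In either case the box contributes $\gtrsim d^2P^2R^k$. Summing over the boxes proves the claim. $\square$

The energy $\mathcal E$ avoids this loss and needs only the overlaps $o_{ij}$. By Lemma 1, minimizing it over any list of clusterings, on any network, gives a worst-case variance within a factor of the best on the list that depends only on $\beta$.

## 7 Conclusion

On large lattices with $k\le3$ or $\beta\le3$, and for $p\le1/3$, the pseudoinverse estimator attains the minimax rate over fixed clusterings. Further gains in the rate require a different class of designs. The clusterings that attain it can be polynomially better than regular grids.

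We have not determined the exponent $\nu$ when both $k\ge4$ and $\beta\ge4$. We have also not determined the exact base in Theorem 2 for arbitrary estimators at fixed $\beta$. Our constants and population thresholds are not optimized, so the size of the gains in moderate samples remains open.

## A Omitted Proofs

### Proof of Lemma 5

(a) Join two independent uniform vertices by the path that corrects their coordinates in order. A given edge lies on this path with probability at most $\frac12(R+1)^{1-k}$. So the two labels agree with probability greater than $1/2$. This probability is at most the largest share of any one label.

(b) Assume $\omega\ne0$, and put $t=\min\big(R+1,\lceil(3|\omega|)^{1/(k-j)}\rceil\big)$. On each axis, independently choose a uniform residue class $\Gamma\subseteq\{0,\dots,R\}$ modulo $t$.

Let $\pi$ send a vertex to the nearest point of $\Gamma$, breaking ties to the left. Let it send an edge to the path between the images of its ends. Let $h$ send a vertex $x$ to the path from $x$ to $\pi(x)$, and send edges to zero. On chains modulo 2, $\mathrm{id}+\pi=\partial h+h\partial$. In $k$ dimensions, put
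$$\Pi=\pi_1\otimes\dots\otimes\pi_k,\qquad \mathsf H=\sum_{s=1}^k\pi_1\otimes\dots\otimes\pi_{s-1}\otimes h_s\otimes\mathrm{id}\otimes\dots\otimes\mathrm{id}.$$
Then $\mathrm{id}+\Pi=\partial\mathsf H+\mathsf H\partial$. Since $\omega$ is a cocycle, $\omega=\omega\circ\Pi+\delta(\omega\circ\mathsf H)$.

On one axis, a given vertex has at most two preimages under $\pi$ in expectation. A given edge lies in the $\pi$-image of at most one edge, and in the $h$-image of at most $2t$ vertices. By independence of the axes, $\mathbb E|\omega\circ\mathsf H|\le k2^kt|\omega|$.

If $t=R+1$, each $\Gamma$ is a single point, so $\omega\circ\Pi=0$. Otherwise, note that a $j$-face in the image of $\Pi$ has all of its $k-j$ constant coordinates in the chosen classes. So $\omega\circ\Pi\ne0$ with probability at most $|\omega|t^{j-k}\le1/3$.

By Markov's inequality, some choice has both $\omega\circ\Pi=0$ and $|\omega\circ\mathsf H|\le k2^{k+1}t|\omega|$. Take $Z=\omega\circ\mathsf H$. $\square$

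### Proof of Lemma 6

Let $\beta\ge2$. Put $\alpha=\int\psi=2(L+1)^\beta/\beta$ and $\eta=(\beta-L)/(\beta+1)\in[0,1)$. Direct integration gives $\int|u|\psi=\alpha(1-\eta)$ and $\alpha(L+\eta)=I$.

Since $\frac L{L+\eta}\le1\le\frac{2L}{L+1}$, we can choose $\lambda\in[0,1]$ such that
$$\theta:=\frac{2\lambda L}{L+1}\qquad\text{satisfies}\qquad1-\theta=\frac{(1-\lambda)L}{L+\eta}.$$
Note that $\theta\le2\lambda$ and $1-\theta\le1-\lambda$.

*One dimension.* We claim that every nonempty finite union $S$ of arcs satisfies
$$|S^+|\ge\chi(|S|+1),\qquad\Psi(S)\ge\chi\alpha(|S|+\eta). \tag{11}$$
If $S^+$ is the whole circle, the left sides are $\Lambda$ and $\alpha\Lambda$, and (11) follows from $|S|\le\Lambda$. Otherwise, each component $E$ of $S^+$ is an arc with $|E|\ge|S\cap E|+1$. Therefore
$$\iint_{E\times E}\psi(x-y)\,dx\,dy\ge\int\psi(u)(|E|-|u|)\,du\ge\alpha(|S\cap E|+\eta).$$
Summing over the components gives (11).

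*Induction on the dimension.* Let $c_0=(\chi^2\mu)^\lambda(\chi I/L)^{1-\lambda}$. In dimension zero, set $|T|=|T^+|=\Psi(T)=1$ for nonempty $T$, so that the lemma is trivial.

In dimension $k$, let $T$ be nonempty, and let $T_x$ be its slice with first coordinate $x$. Put $f_1(x)=|T_x^+|$ and $f_2(x)=\Psi(T_x)$, both computed in dimension $k-1$. For a point $y$ in the other coordinates, let $S_y=\{x:y\in T_x^+\}$.

The fiber of $T^+$ over $y$ is $S_y^+$. Both $S_y^+$ and $S_{y'}^+$ contain $(S_y\cap S_{y'})^+$. Apply the first inequality of (11) to each nonempty $S_y$, and the second to each nonempty $S_y\cap S_{y'}$. Integrating over $y$, and over $(y,y')$ with weight $\prod_t\psi(y_t-y_t')$, gives
$$|T^+|\ge\chi\Big(\int f_1+\max f_1\Big),\qquad\Psi(T)\ge\chi\alpha\Big(\int f_2+\eta\max f_2\Big).$$

Let $\bar f_s=f_s/\max f_s$, which takes values in $[0,1]$. The weighted AM–GM inequality gives $u+c\ge(L+c)(u/L)^{L/(L+c)}$ for $u>0$ and $c\ge0$. Applying it with $(u,c)=(\int\bar f_1,1)$ and $(u,c)=(\int\bar f_2,\eta)$ yields
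$$|T^+|^{2\lambda}\Psi(T)^{1-\lambda}\ge c_0(\max f_1)^{2\lambda}(\max f_2)^{1-\lambda}\Big(\int\bar f_1\Big)^\theta\Big(\int\bar f_2\Big)^{1-\theta}.$$
By Hölder's inequality and the two bounds on $\theta$,
$$\Big(\int\bar f_1\Big)^\theta\Big(\int\bar f_2\Big)^{1-\theta}\ge\int\bar f_1^{\,\theta}\bar f_2^{\,1-\theta}\ge\int\bar f_1^{\,2\lambda}\bar f_2^{\,1-\lambda}.$$
The induction hypothesis now gives
$$|T^+|^{2\lambda}\Psi(T)^{1-\lambda}\ge c_0\int f_1^{2\lambda}f_2^{1-\lambda}\ge c_0^k\int|T_x|\,dx=c_0^k|T|.$$

For $\beta=1$, the same argument applies with $L=\lambda=\theta=1$ and with every factor involving $\Psi$ or $f_2$ omitted. $\square$
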